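# ALMOST EVERY QUESTION TRANSFERS: THE REPRESENTATION GAP UNDER STOCHASTIC STATE EXTRACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust Weighted Conformal Inference (RoWCI) transfers the calibration of an LLM judge by reweighting on the answers to a list of subquestions. Its coverage bound loses a representation gap, which depends on unobserved target human scores. We ask how common a large gap can be. If each question on a list in turn plays the human score, and the others form the state, how many questions can fail to transfer? With noiseless extraction, all of them can. We prove that with independent extraction noise, only $O(\varepsilon^{-4})$ questions can have gap at least $\varepsilon$, however long the list is and however the answers depend on each other. The constant depends only on the noise rate and the variance of the state weights. The exponent 4 is optimal even for yes/no questions. Consequently, for a human score exchangeable with $m$ subquestions, the worst-case expected gap is $m^{-1/4+o(1)}$. We also give a certificate that uses no human scores and has order $m^{-1/2}$ unless source-target overlap changes steeply with the noise rate.

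## 1 INTRODUCTION

Human scores for LLM-as-a-judge evaluation are expensive, so one would like to reuse them after the evaluated model or topic changes. RoWCI (Anonymous, 2026) does this by asking an LLM several subquestions about each example. It collects the answers into a state $Z$ and runs weighted conformal inference with the density ratio $w(Z)$. Apart from estimation error, its coverage loss is bounded by the representation gap $\varepsilon_{\rm rep}$, the average discrepancy between the source and target laws of the human score within a state.

RoWCI presents a small gap as a hypothesis about its chosen subquestions. It also reports that coverage stays near nominal when the answers are sampled at positive temperature. Since the human score is itself the answer to a question about the example, we can ask whether transfer is the rule or the exception among questions, and whether randomness in extraction matters.

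It matters a great deal. Without noise, a shift can affect every question given the others while leaving every state distribution unchanged. With independent noise, each question that fails to transfer makes the overlap between the domains more sensitive to the noise rate. That sensitivity is limited, because nearby noise rates are statistically hard to distinguish.

Our contribution is to determine how many questions can fail. Theorem 1 bounds the number independently of the list length. Theorem 2 gives a label-free certificate without removing any subquestion from the state. Theorem 3 shows that the exponent in Theorem 1 is optimal for binary answers. None of these results assumes that the state predicts the held-out answer well.

## 2 RELATED WORK

Weighted conformal prediction (Tibshirani et al., 2019) is valid with the exact covariate density ratio. RoWCI and sketched calibration (Pournaderi, 2026) reduce the covariate before weighting and study the cost in coverage. Johansson et al. (2019) identify a related unobservable loss for non-invertible representations. RoWCI's source-only bound controls this loss when the state is nearly sufficient for the human score. However, it does not address how often transfer holds without sufficiency.

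Treating the observed variables as a random selection from a larger list follows Altonji et al. (2005). The closest distribution-free tools are the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012) and the area theorem of coding theory (Méasson et al., 2009). They control the information in one more variable on average over the number of observed variables or over the noise level. Our bounds hold for a given list at a given noise level. Theorem 3 shows that this setting has a different optimal exponent.

The proof of Theorem 1 adapts the Margulis–Russo argument that monotone Boolean functions have total influence $O(\sqrt N)$ (see O'Donnell, 2014). Adding noise as a diagnostic recalls Cook & Stefanski (1994). Our lower bound iterates wiretap codes (Wyner, 1975), in the spirit of recursive majority (Mossel & O'Donnell, 2003). Its exponent is also that of the maximal Gaussian surface area of convex sets (Ball, 1993; Nazarov, 2003). Those results concern sets under one Gaussian measure, whereas we need a steep posterior between two overlapping mixtures.

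## 3 PROBLEM SETUP

Let $\mathbf P_0$ and $\mathbf P_1$ be the source and target distributions of a text $X$ and of the answers $Y^1,\dots,Y^N$ to $N\ge2$ questions. Each answer set is finite. The law of the answers given $X$ is shared by the domains and is otherwise arbitrary.

Fix a noise rate $\rho\in(0,1)$ and fallback laws $\nu_1,\dots,\nu_N$. Independently for each question, the extractor returns

$$Z^i=\begin{cases}Y^i&\text{with probability }1-\rho,\\ \text{a fresh draw from }\nu_i&\text{with probability }\rho.\end{cases}\tag{1}$$

The fallback may be a uniform answer or a fixed "abstain" symbol. This noise can be added to cached answers. It is also present whenever the questions are answered by independent calls that give each of $L$ answers probability at least $\rho/L$. In that case $Y^i$ is drawn from what remains after removing the uniform component.

When question $j$ is the human score, the state is $Z^{-j}=(Z^i)_{i\ne j}$. We assume that its target law is absolutely continuous with respect to its source law, which is automatic for uniform fallbacks. Write $w(Z^{-j})$ for the density ratio and define

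$$\varepsilon_j:=\mathbb E_{\mathbf P_1}\,\mathrm{TV}\big(\mathbf P_0(Y^j\mid Z^{-j}),\mathbf P_1(Y^j\mid Z^{-j})\big),\qquad V_j:=1+\mathrm{Var}_{\mathbf P_0}\big(w(Z^{-j})\big).$$

Thus $\varepsilon_j$ is RoWCI's $\varepsilon_{\rm rep}$ for this choice of human score. The quantity $V_j$ depends only on the two state distributions.

## 4 TRANSFER UNDER STOCHASTIC STATE EXTRACTION

We first show that noiseless extraction admits no nontrivial bound. We then count the failing questions under (1) and derive the certificate. Proofs are in Appendix A.

### 4.1 Noiseless Extraction

**Proposition 1 (Every question can fail).** *Let $\rho=0$. For every $N$ there are $N$ binary questions and a shift with $\frac12\le w(X)\le\frac32$ such that $\varepsilon_j=\frac14$ and $V_j=1$ for all $j$.*

In Proposition 1, the source and target states have the same law whichever question is held out. No comparison of state distributions can reveal the failure.

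### 4.2 Counting the Questions That Fail to Transfer

**Theorem 1 (Dimension-free bound on failing questions).** *Under (1), every $T\subseteq[N]$ satisfies*

$$\sum_{j\in T}\frac{\varepsilon_j^2}{\sqrt{V_j}}\le2\sqrt{\frac{|T|}{\rho(1-\rho)^3}}.$$

*In particular, for all $\varepsilon>0$ and $V\ge1$,*

$$\#\{j:\varepsilon_j\ge\varepsilon,\ V_j\le V\}\le\frac{4V}{\rho(1-\rho)^3\,\varepsilon^4}.$$

Theorem 1 does not depend on $N$, on the answer sets, or on the raw-text weights $w(X)$. The raw texts may even have disjoint supports. The variance of the state weights, which RoWCI reduces for numerical stability, therefore also limits the number of questions with a large gap. The theorem does not say that noise lowers the gap of every individual question.

### 4.3 A Label-Free Certificate

The affinity of two laws $p,q$ is $\sum_z\sqrt{p(z)q(z)}$. Resample each answer in $Z^{-j}$ once more from its fallback law with probability $t$. Let $S_j$ be the derivative at $t=0$ of the affinity between the resulting source and target laws. This slope is nonnegative and, like $V_j$, is determined by the two laws of $Z^{-j}$.

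**Theorem 2 (Certificate from the overlap slope).** *Under (1), for every integer $k\ge1$, all but at most $k-1$ questions satisfy*

$$\varepsilon_j\le\frac{2V_j^{1/4}}{1-\rho}\sqrt{\frac{S_j+10/\rho}{k}}.$$

The right-hand side does not involve the answer to question $j$. To obtain a coverage statement, call the human score *exchangeable with the subquestions* if its index $J$ is uniform on $[N]$ given the list. This holds, after relabeling, when the human's question and the $m=N-1$ subquestions are drawn independently from one pool.

**Corollary 1 (Transfer for an exchangeable human score).** *Assume (1) and exchangeability. Then*

$$\mathbb E\,\varepsilon_{\rm rep}\le\left(\frac{4\,\mathbb E V_J}{\rho(1-\rho)^3(m+1)}\right)^{1/4}.$$

*For $\beta\in(0,1)$, with probability at least $1-\beta$ over the questions,*

$$\varepsilon_{\rm rep}\le\bar\varepsilon:=\frac{2V_J^{1/4}}{1-\rho}\sqrt{\frac{S_J+10/\rho}{\beta(m+1)}}.$$

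Theorem 3 of Anonymous (2026) gives target coverage at least $1-\alpha-\varepsilon_{\rm rep}-\Delta_{\rm stat}$ with probability $1-2\delta$. Here $\Delta_{\rm stat}$ is the estimation error in Lemma 2 of that paper, whose conditions are assumed. The theorem applies to (1) once the extractor's random seed is included in $X$. Corollary 1 therefore gives coverage at least $1-\alpha-\bar\varepsilon-\Delta_{\rm stat}$ with probability $1-\beta-2\delta$.

## 5 TIGHTNESS RESULTS

**Independent answers.** Let the answers be independent signs with mean $0$ in the source and $N^{-1/2}$ in the target, and use uniform fallbacks. Direct calculation gives $\varepsilon_j=1/(2\sqrt N)$, $V_j\le e$ and $S_j\le1$. Thus Theorem 2 has the right order when the slope is bounded.

**A random noise rate.** Integrating inequality (2) of Appendix A over $\rho$ shows that the mean gap is $O(N^{-1/2})$ when the weights are bounded and $\rho$ is uniform on a fixed closed subinterval of $(0,1)$. This is the classical area argument. These two observations suggest that the exponent in Theorem 1 should be 2. At a fixed noise rate, that is false.

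**Theorem 3 (Optimality for yes/no questions).** *Fix $\rho\in(0,1)$ and $\gamma>0$, and use uniform fallbacks. For all sufficiently large $N$, there are $N$ binary questions and a shift with $\frac12\le w(X)\le\frac32$ such that*

$$\frac1N\sum_{j=1}^N\varepsilon_j\ge N^{-1/4-\gamma}.$$

Theorems 1 and 3 show that the largest mean gap over such shifts is $N^{-1/4+o(1)}$. The counting exponent is also optimal: a bound $C\varepsilon^{-a}$ with $1<a<4$ would make the $k$-th largest gap $O(k^{-1/a})$ and the mean gap $O(N^{-1/a})$.

The construction hides one bit in a recursive code, so that the bit passes from readable to unreadable within a very narrow range of Gaussian noise levels. A fourth-moment bound shows that the resulting posterior gradient is not confined to very rare observations. A rotation spreads the gradient over the coordinates, and each Gaussian coordinate is then replaced by noisy yes/no answers.

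## 6 CONCLUSION

With independent extraction noise and bounded weight variance, all but $O(\varepsilon^{-4})$ questions on any list transfer to accuracy $\varepsilon$, and the exponent is optimal. A particular human score may still be one of the exceptions, so Corollary 1 does need its exchangeability assumption. The results concern long lists, and their constants give no useful bound for ten subquestions. Finally, $V_j$ and $S_j$ are population quantities, and we have not addressed their estimation.

## REFERENCES

J. Altonji, T. Elder, and C. Taber. Selection on observed and unobserved variables: Assessing the effectiveness of Catholic schools. *Journal of Political Economy*, 2005.

Anonymous. Reliable LLM-as-a-judge evaluation via transferable calibration. Submission to ICLR 2027, 2026.

K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete & Computational Geometry*, 1993.

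J. Cook and L. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *JASA*, 1994.

T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 1993.

F. Johansson, D. Sontag, and R. Ranganath. Support and invertibility in domain-invariant representations. *AISTATS*, 2019.

C. Méasson, A. Montanari, T. Richardson, and R. Urbanke. The generalized area theorem and some of its consequences. *IEEE Transactions on Information Theory*, 2009.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

E. Mossel and R. O'Donnell. On the noise sensitivity of monotone functions. *Random Structures & Algorithms*, 2003.

F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

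R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

M. Pournaderi. Sketched calibration for conformal prediction under covariate shift. arXiv:2610.09208, 2026.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

R. Tibshirani, R. Barber, E. Candès, and A. Ramdas. Conformal prediction under covariate shift. *NeurIPS*, 2019.

A. Wyner. The wire-tap channel. *Bell System Technical Journal*, 1975.

## A DETAILS OF THEORETICAL RESULTS

We use the standard fact that the affinity of two laws lies between $1-\mathrm{TV}$ and $\sqrt{1-\mathrm{TV}^2}$.

### A.1 Results of Section 4

*Proof of Proposition 1.* Let $X=(Y^1,\dots,Y^N)$ be uniform on $\{\pm1\}^N$ under $\mathbf P_0$, and let $w(X)=1+\frac12\prod_iY^i$. Any $N-1$ coordinates are uniform in both domains. Given them, the remaining coordinate is uniform in the source and has probabilities $\frac34,\frac14$ in the target. □

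For $r\in(0,1)^N$, let $p_r,q_r$ be the source and target laws of $Z=(Z^1,\dots,Z^N)$ when question $i$ has noise rate $r_i$. Let $B(r)$ be their affinity, and let $B_{-j}(r)$ be the affinity of their marginals on $Z^{-j}$. The supports do not depend on $r$, so these functions are smooth. Set

$$H_j:=B_{-j}-B,\qquad h_j:=H_j(\rho,\dots,\rho).$$

**Lemma 1 (Gap and affinity).** *We have $0\le H_j(r)\le(1-r_j)\,\partial_jB(r)$ and $(1-\rho)^2\varepsilon_j^2\le2\sqrt{V_j}\,h_j$.*

*Proof of Lemma 1.* Let $p,q$ be the laws of $Z^{-j}$. Let $a(z)$ and $d(z)$ be the affinity and total variation distance of the two laws of $Z^j$ given $Z^{-j}=z$. Since $d^2\le1-a^2\le2(1-a)$,

$$H_j=\sum_z\sqrt{pq}\,(1-a)\ge\frac12\sum_z\sqrt{pq}\,d^2\ge0.$$

With the other rates fixed, $p_r$ and $q_r$ are affine in $r_j$. Hence $B$ is concave in $r_j\in[0,1]$, and it equals $B_{-j}$ at $r_j=1$. The tangent inequality gives $H_j\le(1-r_j)\partial_jB$.

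Now set all rates to $\rho$. The conditional law of $Z^j$ is $(1-\rho)$ times that of $Y^j$ plus $\rho\nu_j$, so $(1-\rho)\varepsilon_j=\sum_zq\,d$. By Cauchy–Schwarz,

$$(1-\rho)^2\varepsilon_j^2\le\Big(\sum_zq\sqrt{q/p}\Big)\Big(\sum_z\sqrt{pq}\,d^2\Big)\le\sqrt{V_j}\cdot2h_j,$$

where the last step uses Jensen's inequality and $\sum_zq^2/p=V_j$. □

**Lemma 2 (Smoothness in the noise rate).** *Let $|T|=k$. Give the questions in $T$ a common rate $r$ and the others rate $\rho$, and put $v=r(1-r)$. If $F$ is $B$ or $B_{-j}$, viewed as a function of $r$, then*

$$|F'|\le\sqrt{k/v},\qquad F''\le\sqrt2\,k/v.$$

*If $kv\ge1$, then also $F''\ge-(2+\sqrt2)k/v$.*

*Proof of Lemma 2.* Let $p,q$ be the laws defining $F$. Let $I_i$ indicate that answer $i$ was resampled, and put

$$\xi_i=\frac{I_i-r}{v},\qquad\xi=\sum_{i\in T}\xi_i,\qquad\zeta=\sum_{i,i'\in T,\ i\ne i'}\xi_i\xi_{i'}.$$

Only the law of $(I_i)_{i\in T}$ depends on $r$. Differentiating it shows that $p'/p$ and $p''/p$ are the conditional expectations of $\xi$ and $\zeta$ given the observed answers. The same holds for $q$. Independence gives

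$$\mathbb E\xi^2=\frac kv,\qquad\mathbb E\zeta^2\le\frac{2k^2}{v^2},\qquad\mathbb E\xi^4\le\frac{3k^2v^2+kv}{v^4}.$$

Summing over the common support,

$$F'=\frac12\sum\sqrt{pq}\Big(\frac{p'}p+\frac{q'}q\Big),\qquad F''=\frac12\sum\sqrt{pq}\Big(\frac{p''}p+\frac{q''}q\Big)-\frac14\sum\sqrt{pq}\Big(\frac{p'}p-\frac{q'}q\Big)^2.$$

For any $f$, the sum $\sum\sqrt{pq}\,|f|$ is at most both $\|f\|_{L^2(p)}$ and $\|f\|_{L^2(q)}$. Conditional Jensen therefore bounds $|F'|$ by $(\mathbb E\xi^2)^{1/2}$. It bounds the absolute values of the two terms of $F''$ by $(\mathbb E\zeta^2)^{1/2}$ and $(\mathbb E\xi^4)^{1/2}$. The second term is nonpositive, and its bound is at most $2k/v$ when $kv\ge1$. □

*Proof of Theorem 1.* Use the parametrization of Lemma 2. By Lemma 1 and the chain rule,

$$\sum_{j\in T}h_j\le(1-\rho)B'(\rho)\le\sqrt{\frac{|T|(1-\rho)}\rho}.\tag{2}$$

The second inequality of Lemma 1 now gives the first claim. For the second claim, take $T$ to be the set being counted and solve for $|T|$. □

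*Proof of Theorem 2.* Order the questions by decreasing $h_j$. Let $j$ have rank $n$, and let $T$ consist of the first $n$ questions. We claim that

$$nh_j\le2S_j+20/\rho.\tag{3}$$

If $n\rho(1-\rho)<2$, then (2) gives $nh_j\le\sqrt2/\rho$, which suffices.

Otherwise, use the parametrization of Lemma 2 on $r\in[\rho,(1+\rho)/2]$. There $v\ge\rho(1-\rho)/2$ and $nv\ge1$, so

$$H_j''\le\frac{(2+2\sqrt2)n}v\le\Lambda:=\frac{10n}{\rho(1-\rho)}.$$

Since $H_j\ge0$, we have $0\le h_j+sH_j'(\rho)+\Lambda s^2/2$ for $0\le s\le(1-\rho)/2$. The value $s=\sqrt{2h_j/\Lambda}$ is at most $\rho(1-\rho)/\sqrt{10}$ and so lies in this range. It gives $-H_j'(\rho)\le\sqrt{2\Lambda h_j}$. If $h_j=0$, the same bound follows by letting $s\downarrow0$.

Resampling again with probability $t$ gives total rate $\rho+t(1-\rho)$, so $S_j=(1-\rho)\sum_{i\ne j}\partial_iB_{-j}$. Each summand is nonnegative by Lemma 1 applied to the shorter list. Hence $(1-\rho)B_{-j}'(\rho)\le S_j$. Using (2) and $B=B_{-j}-H_j$,

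$$nh_j\le S_j+\sqrt{20nh_j/\rho}\le S_j+\frac{nh_j}2+\frac{10}\rho.$$

This proves (3). For every question of rank $n\ge k$, the theorem follows from (3) and Lemma 1. □

*Proof of Corollary 1.* Cauchy–Schwarz and Jensen give $(\mathbb E\varepsilon_J)^2\le\mathbb E[\varepsilon_J^2/\sqrt{V_J}]\sqrt{\mathbb EV_J}$. Apply Theorem 1 with $T=[N]$. For the second claim, apply Theorem 2 with $k=\lfloor\beta N\rfloor+1$. □

### A.2 The Lower Bound

A *channel* is a pair $(f_0,f_1)$ of positive densities on a Euclidean space. Its *information* is the mutual information, in nats, between a fair input bit and the output. Call it *readable* if $\mathrm{TV}(f_0,f_1)\ge0.99$ and *unreadable* if $\mathrm{TV}(f_0,f_1)\le0.01$. A readable channel has information at least $0.6$ by Fano's inequality. An unreadable channel has information at most $0.1$, since information is at most $\mathrm{TV}\cdot\log2$.

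The next lemma is a one-bit form of wiretap coding (Wyner, 1975; Han & Verdú, 1993). We include the standard argument to show that its constant is universal.

**Lemma 3 (Amplifying an information difference).** *There is a universal $C_0$ with the following property. Suppose two channels have informations $I,I'$ with $I-I'\ge C_0/\sqrt b$. Then there is a randomized encoding of one bit into $b$ bits such that sending the $b$ bits independently through the first channel is readable, and through the second is unreadable.*

*Proof of Lemma 3.* For either channel, put $\bar f=(f_0+f_1)/2$ and $\iota(x,y)=\log(f_x(y)/\bar f(y))$. For a fair input, $\iota\le\log2$ and $\mathbb P(\iota\le-s)\le e^{-s}$, so $\mathbb E\iota^2\le3$. Extend $\iota$ additively to words of length $b$, and let $g=b(I-I')/4$. By Chebyshev's inequality, its value at a uniform word and that word's output is within $g$ of its mean, except with probability $e_0:=48/C_0^2$.

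Draw two codebooks, each with $L=\lceil e^{b(I+I')/2}\rceil$ independent uniform words. Encode bit $a$ by a uniform word of codebook $a$.

For the first channel, guess 1 exactly when some word of codebook 1 has $\iota\ge bI-g$. A word independent of the output has $\mathbb Ee^\iota=1$. Markov's inequality and a union bound give

$$\mathbb E[1-\mathrm{TV}]\le e_0+Le^{-bI+g}\le e_0+2e^{-g}.$$

For the second channel, the output density of a codebook relative to $\bar f^{\otimes b}$ is the average of $e^\iota$ over its words. Split each term according to whether $\iota>bI'+g$. The upper part has expected $L^1$ deviation from its mean at most $2e_0$. The lower part has variance at most $e^{bI'+g}/L\le e^{-g}$ at each output. Comparing both codebooks with $\bar f^{\otimes b}$ gives $\mathbb E[\mathrm{TV}]\le2e_0+e^{-g/2}$.

Since $g\ge C_0/4$, these two expectations sum to at most $0.01$ for large $C_0$. Some pair of codebooks therefore has both properties. □

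Below, $c,C>0$ may depend on the fixed parameters $d,k,\rho$, but not on $b$ or the dimension.

**Lemma 4 (A steep Gaussian posterior).** *Fix $d\ge1$. For all large $b$ and $D=b^d$, there are a fair bit $A$ and a finitely supported random vector $\Theta\in\mathbb R^D$ with the following property. If $R=\Theta+G$ for an independent standard Gaussian $G$, and $\pi(y)=\mathbb P(A=1\mid R=y)$, then*

$$\frac1D\sum_{j=1}^D\mathbb E|\partial_j\pi(R)|\ge c\,b^{-d/4-1/2}.$$

*Proof of Lemma 4.*

**Step 1: a narrow transition.** For $l=0,\dots,d$, we construct an encoder of one bit into $\{\pm1\}^{b^l}$ and an interval of variances. After independent Gaussian noise is added, the encoder will be readable at the left endpoint and unreadable at the right endpoint. At level 0, use $a\mapsto2a-1$ and $[0.1,10^4]$.

Given level $l$, divide its interval into $\lfloor\sqrt b/(2C_0)\rfloor$ equal parts. The information falls by at least $0.5$ over the whole interval, so it falls by at least $C_0/\sqrt b$ over some part. Take that part as the next interval and apply Lemma 3 to its endpoint channels. The next encoder applies the resulting code and then encodes its $b$ bits independently at level $l$.

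The final interval has length at most $C/\sqrt D$. Across it, the affinity rises from at most $0.15$ to at least $0.99$. Fix a variance $t$ in this interval at which its derivative is at least $c\sqrt D$.

**Step 2: second moments.** Let $p,q$ be any finite Gaussian mixtures with covariance $tI$ in dimension $D'$, and put $\ell=\log(q/p)$. The heat equation and integration by parts give

$$\frac d{dt}\int p^\theta q^{1-\theta}=\frac{\theta(1-\theta)}2\int p^\theta q^{1-\theta}|\nabla\ell|^2.\tag{4}$$

The function $\partial_tp/p$ is a conditional expectation of $(\chi^2_{D'}-D')/(2t)$. Its $L^4(p)$ norm is thus at most $C\sqrt{D'}$, and likewise for $q$. By Hölder's inequality, the left side of (4) is at most $C\sqrt{D'}$ for $\theta\in\{\frac14,\frac34\}$. Therefore

$$\int\omega\,|\nabla\ell|^2\le C\sqrt{D'},\qquad\omega:=\max(p,q)^{3/4}\min(p,q)^{1/4}.\tag{5}$$

For the two output densities at level $d$, Step 1 and (4) with $\theta=\frac12$ give

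$$\int\sqrt{pq}\,|\nabla\ell|^2\ge c\sqrt D.\tag{6}$$

**Step 3: fourth moments.** Let $M_l=\int\sqrt{pq}\,|\nabla\ell|^4$ for the level-$l$ outputs at variance $t$. Then $M_0\le(2/t)^4\le C$.

Write $f_0,f_1$ for the level-$l$ densities and $p,q$ for those at level $l+1$. Split the observation into blocks $y_1,\dots,y_b$, and put $\ell_i=\log(f_1/f_0)(y_i)$. Let $u_i$ and $v_i$ be the posterior probabilities that code bit $i$ equals 1 under $p$ and $q$. With $\kappa_i=v_i-u_i\in[-1,1]$, differentiation gives

$$|\nabla\ell|^2=\sum_{i=1}^b\kappa_i^2|\nabla\ell_i|^2.\tag{7}$$

Write $p=\alpha_0f_0(y_i)+\alpha_1f_1(y_i)$ and $q=\beta_0f_0(y_i)+\beta_1f_1(y_i)$, with nonnegative coefficients depending on the other blocks. The coefficients sum to the marginal densities $p_{-i}$ and $q_{-i}$. Since $|\kappa_i|\le u_i(1-v_i)+v_i(1-u_i)$,

$$pq\,|\kappa_i|\le(\alpha_1\beta_0+\alpha_0\beta_1)(f_0f_1)(y_i)\le p_{-i}\,q_{-i}\,(f_0f_1)(y_i).\tag{8}$$

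Now square (7) and integrate against $\sqrt{pq}$. Each diagonal term is at most $M_l$, by the square root of (8), the bound $\kappa_i^4\le|\kappa_i|^{1/2}$, and $\int\sqrt{p_{-i}q_{-i}}\le1$.

For $i\ne i'$, we have $p_{-i}\le p_{-i,-i'}\max(f_0,f_1)(y_{i'})$, and likewise for $q$. Substitute this into (8), multiply by the same inequality with $i,i'$ exchanged, and take fourth roots. With $\omega$ formed from $f_0,f_1$, this yields

$$\sqrt{pq}\,|\kappa_i\kappa_{i'}|^{1/4}\le\sqrt{p_{-i,-i'}\,q_{-i,-i'}}\ \omega(y_i)\,\omega(y_{i'}).$$

By (5), each off-diagonal term is therefore at most $Cb^l$. Thus $M_{l+1}\le bM_l+Cb^{l+2}$, and induction gives

$$M_d\le CbD.\tag{9}$$

**Step 4: first moment and rotation.** At level $d$, Hölder's inequality gives

$$\int\sqrt{pq}\,|\nabla\ell|^2\le\Big(\int\min(p,q)|\nabla\ell|\Big)^{2/7}\Big(\int\omega|\nabla\ell|^2\Big)^{4/7}M_d^{1/7}.$$

By (5), (6) and (9), $\int\min(p,q)|\nabla\ell|\ge cD^{1/4}b^{-1/2}$. For $\pi=q/(p+q)$ and an observation with density $(p+q)/2$, it follows that

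$$\mathbb E|\nabla\pi|=\int\frac{pq}{2(p+q)}|\nabla\ell|\ge cD^{1/4}b^{-1/2}.$$

Rescaling to unit noise changes this by a constant factor. A uniformly random orthogonal matrix $Q$ satisfies $\mathbb E\|Qx\|_1\ge c\sqrt D\,|x|$ for every $x$, and it preserves the Gaussian noise law. Some fixed $Q$ therefore gives the claim. □

**Lemma 5 (From derivatives to differences).** *In the setting of Lemma 4, fix an integer $k\ge1$ and let $0<a\le1/k$. Put $\Delta_j(y)=\pi(y+ae_j)-\pi(y)$. Then*

$$\mathbb E|\Delta_j(R)|\ge c\,a\,\mathbb E|\partial_j\pi(R)|-Ca^{k+1}.$$

*Proof of Lemma 5.* Polynomial interpolation gives constants $c_i$, depending only on $k$, such that $af'(0)=\sum_{i=0}^{k-1}c_i[f((i+1)a)-f(ia)]$ for every polynomial $f$ of degree at most $k$. Taylor's theorem then gives

$$a|\partial_j\pi(y)|\le C\sum_{i=0}^{k-1}|\Delta_j(y+iae_j)|+Ca^k\int_0^{ka}|\partial_j^{k+1}\pi(y+se_j)|\,ds.\tag{10}$$

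For nonnegative $F$, Gaussian change of measure gives $\mathbb EF(R+se_j)=\mathbb E[F(R)e^{sG_j-s^2/2}]$. Since $|\Delta_j|\le1$, for $0\le s\le1$ we obtain

$$\mathbb E|\Delta_j(R+se_j)|\le2\,\mathbb E|\Delta_j(R)|+\mathbb E(e^{sG_j}-2)_+\le2\,\mathbb E|\Delta_j(R)|+Cs^{k+1}.$$

Let $p,q$ be the densities of $R$ given $A=0,1$. The derivative $\partial_j^{k+1}\pi$ is a fixed polynomial in $\partial_j^np/(p+q)$ and $\partial_j^nq/(p+q)$ for $n\le k+1$. Each of these is the conditional expectation given $R$ of a Hermite polynomial in $G_j$ times an indicator of $A$, up to sign. Hence $\mathbb E|\partial_j^{k+1}\pi(R)|^2\le C$. Change of measure and Cauchy–Schwarz give $\mathbb E|\partial_j^{k+1}\pi(R+se_j)|\le C$. Taking expectations in (10) proves the lemma. □

*Proof of Theorem 3.* Fix $d$ with $3/(4d+4)<\gamma$. For large $b$, take $(A,\Theta)$ from Lemma 4, and put $\lambda=1/\sqrt{2b}$ and $k=d+2$.

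**Step 1: replacing Gaussian noise by signs.** We use the Hubbard–Stratonovich identity. Independently for each $j\in[D]$, and independently of $(A,\Theta)$, draw $U_j$ with density proportional to $e^{-u^2/2}\cosh(\lambda u)^b$. This density is at most $e^{-u^2/4}$. Given $U_j$, draw independent signs $s_{j1},\dots,s_{jb}$ with mean $-\tanh(\lambda U_j)$. Write $\Sigma_j=\sum_is_{ji}$. The joint density of $U_j$ and these signs is proportional to

$$e^{-u^2/2-\lambda u\Sigma_j}=e^{-(u+\lambda\Sigma_j)^2/2}\,e^{\lambda^2\Sigma_j^2/2}.$$

Hence $G:=U+\lambda\Sigma$ is exactly standard Gaussian and is independent of the sign array $s$. Each sign is marginally fair.

Put $W=\Theta+U$ and $R=W+\lambda\Sigma=\Theta+G$. The pairs $(W,s)$ and $(R,s)$ determine each other, and $s$ is independent of $(A,R)$. Therefore

$$\mathbb P(A=1\mid W,s)=\pi(R).$$

**Step 2: the influence of one sign.** Let $s^{-ji}$ denote all signs except $s_{ji}$, and define

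$$\mathrm{Inf}_{ji}:=\mathbb E\big|\mathbb P(A=1\mid W,s)-\mathbb P(A=1\mid W,s^{-ji})\big|.$$

Given $(W,s^{-ji})$, let $\mu$ be the conditional mean of $s_{ji}$, and let $\Gamma\le1$ be the absolute difference between the two possible values of $\pi(R)$. Then $\mathrm{Inf}_{ji}=\frac12\mathbb E[(1-\mu^2)\Gamma]$.

The variable $\mu$ is a conditional expectation of $-\tanh(\lambda U_j)$, so Jensen's and Markov's inequalities give $\mathbb P(|\mu|>\frac12)\le C\lambda^{k+1}$. On the event $s_{ji}=-1$, which has probability $\frac12$ and is independent of $R$, we have $\Gamma=|\Delta_j(R)|$ with $a=2\lambda$. Thus $\mathrm{Inf}_{ji}\ge\frac3{16}\mathbb E|\Delta_j(R)|-C\lambda^{k+1}$. By Lemmas 4 and 5, for large $b$,

$$\frac1{bD}\sum_{j,i}\mathrm{Inf}_{ji}\ge c\,b^{-d/4-1}-Cb^{-(d+3)/2}\ge\frac c2\,b^{-d/4-1}.\tag{11}$$

**Step 3: enforcing the noise model.** Truncate each conditional mean $-\tanh(\lambda U_j)$ to $[-(1-\rho),1-\rho]$. This changes the law of $(A,W,s)$ in total variation by at most $\eta:=D\,\mathbb P(\lambda|U_1|>1-\rho)\le CDe^{-cb}$.

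Each influence changes by at most $5\eta$. To see this, consider either set of conditioning variables. Let $f_0,f_1$ be its joint densities with $A=0,1$ before truncation, let $\tilde f_0,\tilde f_1$ be those afterwards, and let $\phi,\tilde\phi$ be the posteriors. Then

$$(f_0+f_1)|\phi-\tilde\phi|=|(f_1-\tilde f_1)(1-\tilde\phi)-(f_0-\tilde f_0)\tilde\phi|,$$

which has integral at most $2\eta$. The two posteriors contribute $4\eta$, and changing the outer expectation contributes $\eta$. Hence (11) survives with a smaller constant.

After truncation, the signs can be generated in two stages. First draw conditionally independent signs $Y^{ji}$ whose means are the truncated means divided by $1-\rho$. Then apply (1) with uniform fallbacks.

**Step 4: defining the domains.** The influences are averages over $W$. Fix a value of $W$ at which the mean conditional influence is at least $cb^{-d/4-1}$. Let $\mathbf P_0$ be the conditional law of $X:=(A,(Y^{ji})_{j,i})$ at this value. The resampling in (1) is independent of $(X,W)$, so the extracted answers $Z$ have the conditional law of $s$, jointly with $A$. Define the target by

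$$w(X)=1+\tfrac12(A-\mathbb E_{\mathbf P_0}A)\in[\tfrac12,\tfrac32].$$

The answers are functions of $X$, so this is a covariate shift. State weights are conditional expectations of $w(X)$ under $\mathbf P_0$. As in Lemma 1, $(1-\rho)\varepsilon_{ji}$ is the gap of the noisy answer, and hence

$$(1-\rho)\varepsilon_{ji}=\tfrac12\mathbb E_{\mathbf P_0}|w(Z)-w(Z^{-ji})|=\tfrac14\mathbb E_{\mathbf P_0}\big|\mathbf P_0(A=1\mid Z)-\mathbf P_0(A=1\mid Z^{-ji})\big|.$$

These $b^{d+1}$ questions therefore have mean gap at least $cb^{-d/4-1}$.

For general $N$, take $b=\lfloor N^{1/(d+1)}\rfloor$ and pad the list with answers that are independent fair signs in both domains. Padding leaves the existing gaps unchanged and multiplies the list length by at most $2^{d+1}$. The mean gap is then at least $cN^{-1/4-3/(4d+4)}$, which exceeds $N^{-1/4-\gamma}$ for large $N$. □
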